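\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ps}{\mathcal{P}_{\ast}}
\newcommand{\Pp}{\mathcal{P}_{\perp}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\rb}{\rho_{\rm b}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\avg}{\operatorname*{avg}}

\title{The Optimal Coupling Gain for Blended Dynamics\\ in Open Quantum Networks with Few-Body Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wen, Ren, Wang, Shim and Shi proved that an open network of $n$ qubits with strong swap couplings follows its blended dynamics, within Frobenius distance $\eta$ on a time interval $[T_1,T_2]$. We determine how strong the coupling has to be. Suppose that the generator is a sum of terms on at most $q$ qubits, with root-mean-square strength at most $J$ per qubit. For every connected graph, with algebraic connectivity $\lambda$, and for $\eta\le1/72$ and $JT_2\ge1$, the least gain that works for all such generators and all initial states is
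\[
\frac1\lambda\max\Big\{\frac{\ln(1/\eta)}{T_1},\ \frac{nJ^2T_2}{\eta}\Big\},
\]
up to a factor depending only on $q$. The earlier sufficient gains are at least quadratic in $n$ on this class. We also prove a trace-norm estimate, which contains a logarithm that cannot be removed in general. Finally, if every qubit has strength at most $J$, a value of the gain times $\lambda$ that is independent of $n$ suffices for the single-qubit reduced states, on average over the nodes.
\end{abstract}

\section{Introduction}

Random exchanges of neighboring qubits are the quantum counterpart of diffusive coupling. Acting alone, they drive a network to a permutation-invariant state \cite{MST,SDPJ}. The rate is the algebraic connectivity $\lambda$ of the graph \cite{Jaf}, as follows from the proof of Aldous' spectral gap conjecture \cite{CLR}. When the qubits also interact and dissipate, the exchanges compete with the heterogeneity of the network.

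For classical networks this competition is described by blended dynamics: strongly coupled agents follow the average of their vector fields \cite{Kim,LeeShim}. Wen et al.\ \cite{Wen} carried the theory over to Lindblad equations. Their main result \cite[Theorem 3]{Wen} states that the network state stays within $\eta$ of a \emph{blended coherent dynamics} on $[T_1,T_2]$ once the coupling gain exceeds an explicit threshold. That threshold contains the term
\begin{equation}\label{eq:old}
\frac{2f_{\rm d}(T_2)\,T_2\,\|\A\|^2}{\eta\lambda}.
\end{equation}
Here $\A$ is the generator without the exchanges, and $f_{\rm d}$ bounds the growth of the blended evolution in Frobenius norm. For interactions of strength $J$ per qubit, $\|\A\|$ is typically of order $nJ$. The factor $f_{\rm d}$ can be exponential in $n$.

The same limit is an instance of the strong-damping, or Zeno, limit \cite{ZCV,BFNPY,BFGY}. The general estimates for this limit use a global norm of $\A$, and the part of the error that grows with time is of second order in that norm. They therefore also ask for a gain of order at least $n^2$. Longer time ranges can be reached by replacing the limiting generator with one that depends on the gain \cite{Eternal,CHL}, again with constants that involve global norms. Gong et al.\ \cite{Gong} exploit locality in closed many-body systems and name the open many-body case as a problem for future work. Among recent papers on exchange couplings, \cite{Jiang} computes large-gain convergence rates for single-node dissipation, and \cite{DPM} treats fast exchanges of a fixed number of classical replicas. To our knowledge, the dependence of the necessary gain on the network size has not been determined.

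We determine it for few-body generators, that is, sums of terms on at most $q$ qubits with $q$ fixed. The blended dynamics is the one defined in \cite{Wen}, and the graph and the initial state are arbitrary. The results are the following.
\begin{itemize}
\item If every qubit has strength at most $J$, the reduced states follow the blended dynamics on $[T_1,T_2]$, on average over the nodes, once $K_c\lambda$ exceeds a constant independent of $n$. Here $K_c$ is the gain. Separability is not needed (Theorem \ref{thm:red}).
\item If the root-mean-square strength is at most $J$, the Frobenius error of the whole state is $O(nJ(1+Jt)/(K_c\lambda))$ after an initial transient (Theorem \ref{thm:main}). This removes both $f_{\rm d}$ and a factor $n$ from \eqref{eq:old}.
\item For $\eta\le1/72$ and $JT_2\ge1$, the resulting gain is optimal for this class on every graph, in all of $n,\lambda,J,\eta,T_1,T_2$, up to a factor depending on $q$ (Theorem \ref{thm:opt}). This is our main result.
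\item For the same class, a trace-norm estimate holds with $\ln n+Jt$ in place of $1+Jt$ and a longer transient. The logarithm is needed at short times on some graphs (Theorem \ref{thm:trace}).
\end{itemize}

The difficulty is that dissipation contracts the trace norm, whereas the spectral gap of the exchanges and the cancellations among local terms are Hilbert-space facts. Lemma \ref{lem:transfer} connects the two without any loss in $n$. We apply it to each order of the Nakajima--Zwanzig expansion \cite{Nak,Zwa}.

Section \ref{sec:pre} collects preliminaries and Section \ref{sec:model} sets up the model. Sections \ref{sec:cla} and \ref{sec:coh} treat the reduced states and the whole state, respectively. Section \ref{sec:con} concludes, and the appendices contain the proofs.

\section{Preliminaries}\label{sec:pre}

\subsection{Lindblad Generators}
We set $\hbar=1$. A Lindblad generator on $n\ge2$ qubits is a superoperator
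\[
\A\rho=-i[H,\rho]+\sum_l\gamma_l\mathcal D(L_l)\rho,\qquad
\mathcal D(L)\rho=L\rho L^\dagger-\tfrac12(L^\dagger L\rho+\rho L^\dagger L),
\]
with $H$ Hermitian and $\gamma_l>0$. For $t\geq 0$ the map $e^{t\A}$ is completely positive and trace preserving \cite{Lin}, so it contracts the trace norm.

\subsection{Graphs and the Interchange Process}
Let $\mathrm G$ be a connected undirected graph on $\mathbb V=\{1,\dots,n\}$ with edge weights $a_{jk}>0$, and put $a_{jk}=0$ for non-edges. Let $\Q$ be its Laplacian and $\lambda$ the least nonzero eigenvalue of $\Q$. For a gain $K_c>0$, write
\[
\kappa:=K_c\lambda .
\]
The \emph{interchange process} $\pi_s$ is the random walk on permutations of $\mathbb V$ that starts at the identity and is multiplied on the left by the transposition $(jk)$ at rate $K_ca_{jk}$. It is reversible for the uniform law. Its law $p_s$ satisfies $p_s(\pi)=p_s(\pi^{-1})$, and each $\pi_s(x)$ is a random walk on $\mathbb V$ with generator $-K_c\Q$. Put $\nu_s:=p_s-1/n!$.

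Caputo, Liggett and Richthammer \cite{CLR} proved that, on every connected weighted graph, the spectral gap of the interchange process equals that of the single random walk, here $\kappa$. Every irreducible representation occurs in the regular one. Hence, for every finite-dimensional unitary representation $V$ of the permutation group,
\begin{equation}\label{eq:gap}
\Big\|\sum_\pi\nu_s(\pi)V_\pi\Big\|\le e^{-\kappa s}.
\end{equation}

\subsection{Notations}
For operators, $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. For a superoperator $T$, the norms induced by $\|\cdot\|_{\rm F}$ and $\|\cdot\|_1$ are $\|T\|$ and $\|T\|_{1\to1}$. The dual $T'$ is defined by $\tr(X\,TY)=\tr(T'(X)Y)$. The symbol $\avg_\pi$ is the uniform average over permutations. The unitary $U_\pi$ moves the qubit at node $j$ to node $\pi(j)$, and
\[
\U_\pi X:=U_\pi XU_\pi^\dagger,\quad \Ps:=\avg_\pi\U_\pi,\quad \Pp:=\mathrm{id}-\Ps,\quad
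T^\pi:=\U_\pi^{-1}T\U_\pi,\quad \overline T:=\avg_\pi T^\pi .
\]
The letter $C$ denotes a constant that depends only on the locality $q$ introduced below. Its value may change between occurrences.

\section{Swap-Coupled Networks with Few-Body Interactions}\label{sec:model}

As in \cite{Wen}, the network state obeys
\begin{equation}\label{eq:net}
\frac{d\rho}{dt}=\A\rho+K_c\Delta\rho,\qquad \Delta:=\sum_{j<k}a_{jk}(\U_{(jk)}-\mathrm{id}),
\end{equation}
where $\A$ is a Lindblad generator and $\rho(0)$ is any density operator.

\begin{assumption}\label{ass}
There is a decomposition $\A=\sum_{1\le|S|\le q}\A_S$, where $\A_S$ is a superoperator acting only on the qubits in $S\subset\mathbb V$, such that
\[
J_j:=\sum_{S\ni j}\|\A_S\|\qquad\text{satisfies}\qquad \frac1n\sum_{j}J_j^2\le J^2 .
\]
\end{assumption}

Here $J>0$. The sets $S$ need not be related to $\mathrm G$, and the terms $\A_S$ need not be Lindblad generators. The assumption covers heterogeneous single-qubit dynamics, sparse interactions and mean-field interactions. It also covers collective dissipation: if $L=n^{-1/2}\sum_jL_j$, where $L_j$ acts on qubit $j$ and $\|L_j\|\le1$, then $\mathcal D(L)$ satisfies it with $q=2$ and $J=4$. Every generator satisfies it with $q=n$ and some $J$, but the estimates below are intended for fixed $q$.

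\begin{definition}[Blended coherent dynamics \cite{Wen}]
The blended state $\rb(t)$ is the solution of
\begin{equation}\label{eq:blend}
\frac{d\rb}{dt}=\overline\A\rb,\qquad \rb(0)=\Ps\rho(0).
\end{equation}
\end{definition}

The average $\overline\A$ is a Lindblad generator, it commutes with $\Ps$, and $\Ps\A\Ps=\overline\A\Ps$. Thus \eqref{eq:blend} is the operator form of \cite[Definition 2]{Wen}, where the same equation is written in an orthonormal basis of $\ker\Delta$.

\section{The Gain for Classical Behaviors}\label{sec:cla}

Let $\rho_j(t)$ be the reduced state of qubit $j$ along \eqref{eq:net}. All single-qubit reduced states of $\rb(t)$ are equal, and we call their common value $\rho_{{\rm b},1}(t)$.

\begin{theorem}\label{thm:red}
For all $q,J$, $\eta>0$ and $T_2\ge T_1>0$ there is a constant $\kappa^\ast=\kappa^\ast(q,J,\eta,T_1,T_2)$ with the following property. If Assumption \ref{ass} holds with $\max_jJ_j\le J$ and $K_c\lambda\ge\kappa^\ast$, then
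\[
\frac1n\sum_{j}\|\rho_j(t)-\rho_{{\rm b},1}(t)\|_1\le\eta,\qquad \forall t\in[T_1,T_2].
\]
The constant does not depend on $n$, the graph or the initial state.
\end{theorem}

The proof is in Appendix \ref{app:red}. It is a limiting argument, and we give no formula for $\kappa^\ast$. The corresponding result \cite[Theorem 2]{Wen} controls the maximum over the nodes, but it assumes separable dynamics and its threshold grows with $n$. Theorem \ref{thm:red} is a quantum analogue, on arbitrary graphs, of the rapid stirring limit for lattice particle systems \cite{DFL}.

\section{The Gain for Coherent Behaviors}\label{sec:coh}

\subsection{An Error Linear in the Network Size}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold. For every initial state, every $K_c>0$ and every $t\ge0$,
\begin{align}
\|\Ps\rho(t)-\rb(t)\|_1&\le C\,\frac{nJ(1+Jt)}{K_c\lambda},\label{eq:sym}\\
\|\rho(t)-\rb(t)\|_{\rm F}&\le e^{-K_c\lambda t}\|\Pp\rho(0)\|_{\rm F}+C\,\frac{nJ(1+Jt)}{K_c\lambda}.\label{eq:frob}
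\end{align}
Suppose also that, for some $t_{\rm r}>0$, $\|e^{t_{\rm r}\overline\A}X\|_1\le\frac12\|X\|_1$ for all traceless Hermitian $X=\Ps X$. Then both bounds hold for all $t\ge0$ with $1+2Jt_{\rm r}$ in place of $1+Jt$.
\end{theorem}

The proof is in Appendix \ref{app:main}. A time $t_{\rm r}$ exists whenever all solutions of \eqref{eq:blend} converge to one equilibrium. Inequality \eqref{eq:sym} controls every bounded permutation-invariant observable of the $n$ qubits, with no transient.

\medskip\noindent{\bf Example 1.} Let $H=\frac12\sum_jh_j\sigma_z^{(j)}$ with $h_j=\pm J$ and no dissipation. Then $\|\A\|=nJ$, so \eqref{eq:old} is at least $2n^2J^2T_2/(\eta\lambda)$. Now add amplitude damping at unit rate on every qubit. The blended evolution multiplies the Frobenius norm of the maximally mixed state by $(1+(1-e^{-t})^2)^{n/2}$, so $f_{\rm d}(T_2)$ is exponential in $n$. In both cases Theorem \ref{thm:main} requires only $K_c\lambda=O(n)$ for fixed $J,\eta,T_1,T_2$. \hfill$\square$

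\subsection{The Optimal Gain}

\begin{definition}[Optimal gain]
Fix $\mathrm G,q,J,\eta,T_1,T_2$. The optimal gain $K_{\rm opt}$ is the infimum of the numbers $K_c^\ast>0$ such that
\[
\|\rho(t)-\rb(t)\|_{\rm F}\le\eta,\qquad\forall t\in[T_1,T_2],
\]
for every $K_c\ge K_c^\ast$, every Lindblad generator satisfying Assumption \ref{ass}, and every initial state.
\end{definition}

\begin{theorem}\label{thm:opt}
Let $\mathrm G$ be any connected weighted graph on $n\ge2$ nodes. Let $0<\eta\le1/72$, $T_2\ge T_1>0$ and $JT_2\ge1$. Then
\[
\frac19K_0\le K_{\rm opt}\le CK_0,\qquad
K_0:=\frac1\lambda\max\Big\{\frac{\ln(1/\eta)}{T_1},\ \frac{nJ^2T_2}{\eta}\Big\}.
\]
\end{theorem}

The proof is in Appendix \ref{app:opt}. The lower bound already holds for $q=1$ and no dissipation. Therefore, up to the constant $C$, neither few-body interactions nor dissipation can raise the required gain above what local magnetic fields demand.

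\subsection{Consistency in Trace Norm}

Highly mixed states are close in Frobenius norm even when a measurement can distinguish them. It is therefore useful to estimate the whole state in trace norm as well.

\begin{theorem}\label{thm:trace}
Let Assumption \ref{ass} hold. For every initial state, every $K_c>0$ and every $t\ge0$,
\begin{equation}\label{eq:trace}
\|\rho(t)-\rb(t)\|_1\le 2^{n/2}e^{-K_c\lambda t/2}\|\Pp\rho(0)\|_{\rm F}+C\,\frac{nJ(\ln n+Jt)}{K_c\lambda}.
\end{equation}
The term $\ln n$ cannot be lowered in general. There are $c>0$ and networks of arbitrarily large size, with $q=2$, $J=2$ and $\Pp\rho(0)=0$, on which for every $K_c\ge n\ln n$ the left side is at least $c\,nJ\ln n/(K_c\lambda)$ at some time $t\le1/J$.
\end{theorem}

The proof is in Appendix \ref{app:trace}. By \eqref{eq:trace}, trace-norm accuracy $\eta\le1/72$ on $[T_1,T_2]$ is guaranteed when
\[
K_c\lambda\ge C\max\Big\{\frac{n+\ln(1/\eta)}{T_1},\ \frac{nJ(\ln n+JT_2)}{\eta}\Big\}.
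\]
If $JT_1\ge\eta$ and $JT_2\ge1+\ln n$, this gain is of order $K_0$. Since the trace norm dominates the Frobenius norm, Theorem \ref{thm:opt} then gives the optimal gain in trace norm too.

\section{Conclusion}\label{sec:con}
For few-body generators, the worst-case gain needed for the whole network to follow its blended dynamics has been determined on every graph, up to a constant, for small tolerances and $JT_2\ge1$. At fixed $J,\eta,T_1,T_2$, the product $K_c\lambda$ must grow linearly with the number of qubits. For the averaged reduced states of networks with uniformly bounded local strengths, it need not grow at all.

Two questions remain. We do not know whether the logarithm in \eqref{eq:trace} is needed at times bounded away from zero, and we have not found the best dependence of $\kappa^\ast$ on $\eta$ and $T_2$ in Theorem \ref{thm:red}.

\appendix

\section{Auxiliary Results}

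\subsection{Superoperators of Low Degree}

We regard superoperators as operators on $\mathfrak h=(\mathbb C^4)^{\otimes n}$, the space of $2^n\times2^n$ matrices with the Frobenius inner product. On one qubit, consider the sixteen maps $X\mapsto\sigma_aX\sigma_b$, where $\sigma_a,\sigma_b$ are Pauli matrices or the identity. Label them $\mathcal E_0=\mathrm{id},\mathcal E_1,\dots,\mathcal E_{15}$. They are Hermitian unitaries on $\mathbb C^4$, orthonormal for the normalized trace. Their tensor products $\mathcal E_w$, $w\in\{0,\dots,15\}^n$, also preserve the trace norm. For $T=\sum_wc_w\mathcal E_w$ put
\[
\|T\|_2:=\Big(\sum_w|c_w|^2\Big)^{1/2},\qquad \|T\|_{\rm prod}:=\sup_\Omega|\langle\Omega,T\Omega\rangle|,
\]
where $\Omega=\omega_1\otimes\dots\otimes\omega_n$ ranges over the unit product vectors of $\mathfrak h$. The first is the normalized Hilbert--Schmidt norm, so $\|T\tilde T\|_2$ and $\|\tilde TT\|_2$ are at most $\|\tilde T\|\|T\|_2$.

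An operator or superoperator has \emph{degree at most $\ell$} if it is a sum of terms that each act on at most $\ell$ qubits. For $1\le\ell\le n$, at most $(15en/\ell)^\ell$ words have $\ell$ or fewer nonzero letters. A superoperator of degree at most $\ell$ therefore satisfies
\begin{equation}\label{eq:count}
\max\{\|T\|,\|T\|_{1\to1}\}\le\sum_w|c_w|\le(15en/\ell)^{\ell/2}\|T\|_2 .
\end{equation}
The same expansion on $S$ gives $\|\A_S\|_{1\to1}\le4^q\|\A_S\|$. Also $\sum_S\|\A_S\|\le\sum_jJ_j\le nJ$. Hence $\|\A\|\le nJ$ and $\|\A\|_{1\to1}\le CnJ$.

We use Bernstein's inequality \cite[Chapter 4]{DL} in the following form. A complex polynomial $h$ of degree at most $\ell$ satisfies
\begin{equation}\label{eq:bern}
|h(\zeta)|\le(2|\zeta|+1)^\ell\max_{[-1,1]}|h|,\qquad\zeta\in\mathbb C.
\end{equation}
The first lemma is a known product-state approximation going back to Lieb \cite{Lieb}; see also \cite{BGKT}.

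\begin{lemma}\label{lem:lieb}
An $n$-qubit operator $F$ of degree at most $\ell$ satisfies $\|F\|\le2\cdot7^\ell\sup_\psi|\langle\psi|F|\psi\rangle|$, where $\psi$ ranges over product states.
\end{lemma}
\begin{proof}
Let $\mathcal N_x$ multiply the Bloch vector by $x$. For $|x|\le1/3$ it is realized by measuring a uniformly random Pauli matrix $\sigma$ and preparing $(I\pm3x\sigma)/2$ according to the outcome. So $\mathcal N_x^{\otimes n}\rho$ is a mixture of product states for every state $\rho$. The polynomial $x\mapsto\tr(F\mathcal N_x^{\otimes n}\rho)$ has degree at most $\ell$, and \eqref{eq:bern} bounds its value at $x=1$. Finally, $\|F\|\le2\sup_\rho|\tr F\rho|$.
\end{proof}

The next lemma is the link between the trace norm and the Hilbert-space estimates. Its second step is a transference argument in the spirit of \cite{CW}.

\begin{lemma}\label{lem:transfer}
There is an absolute constant $C_0$ such that every superoperator $T$ of degree at most $\ell$, $\ell\ge1$, satisfies
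\[
\|\Ps T\|_{1\to1}\le C_0^\ell\,\|T\|_{\rm prod}.
\]
\end{lemma}
\begin{proof}
Write $T=\sum c_w\mathcal E_w$ and normalize $\|T\|_{\rm prod}=1$.

\emph{Step 1: tensor powers.} For $z\in\mathbb C^{n\times15}$ let $f(z)=\sum_wc_w\prod_{j:w_j\ne0}z_{j,w_j}$. If $z$ is real with entries bounded by $1/15$, then $\varrho_j=\frac14(\mathrm{id}+\sum_az_{j,a}\mathcal E_a)$ is a density matrix on $\mathbb C^4$. In that case $f(z)=\tr(T\bigotimes_j\varrho_j)$, so $|f(z)|\le1$. Now let $z$ have complex entries bounded by $1$. The polynomial $(x,y)\mapsto f((x\operatorname{Re}z+y\operatorname{Im}z)/15)$ has degree at most $\ell$ and is bounded by $1$ on $[-1,1]^2$. Applying \eqref{eq:bern} in each variable at $(15,15i)$ gives $|f(z)|\le31^{2\ell}$.

For $g\in SU(2)$ define
\[
F(g):=T'(g^{\otimes n})\,(g^\dagger)^{\otimes n}=\sum_wc_w\bigotimes_j\sigma_{b_j}g\sigma_{a_j}g^\dagger ,
\]
where $(a_j,b_j)$ is the pair labeled by $w_j$. Each tensor factor is unitary and equals $I$ when $w_j=0$. Thus $F(g)$ has degree at most $\ell$, and its expectation in a product state is a value $f(z)$ with entries of $z$ bounded by $1$. Lemma \ref{lem:lieb} gives
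\[
\|F(g)\|\le M:=2\cdot7^\ell31^{2\ell}.
\]

\emph{Step 2: all invariant observables.} By duality, it suffices to bound $\|T'(X)\|$ for $X=\Ps X$ with $\|X\|\le1$. Let $D_m$ be the spin-$m$ representation of $SU(2)$. By Schur--Weyl duality, $g^{\otimes n}=\bigoplus_mD_m(g)\otimes I$ and $X=\bigoplus_mX_m\otimes I$ in a common basis, with $\|X_m\|\le1$. Put $\mu(g)=\sum_m(2m+1)\tr(X_mD_m(g)^\dagger)$. By Schur orthogonality for the Haar probability measure, $\int\mu D_m\,dg$ equals $X_m$ for the spins that occur and vanishes for all others. Consequently
\[
X=\int\mu(g)g^{\otimes n}dg,\qquad\text{and}\qquad\Big\|\int\mu(g)D(g)\,dg\Big\|\le1
\]
for every finite-dimensional unitary representation $D$.

The entries of $F(g)$ are polynomials of degree at most $\ell$ in the entries of the spin-$1$ representation $\sigma\mapsto g\sigma g^\dagger$. Hence
\[
F(g)=\sum_{m=0}^\ell\sum_{a,b}D_m(g)_{ab}F_{m,ab},\qquad F_{m,ab}=(2m+1)\int\overline{D_m(g)_{ab}}\,F(g)\,dg ,
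\]
with $m$ an integer and $\|F_{m,ab}\|\le(2m+1)M$. It follows that
\[
T'(X)=\int\mu(g)F(g)g^{\otimes n}dg=\sum_{m,a,b}F_{m,ab}\int\mu(g)D_m(g)_{ab}\,g^{\otimes n}dg .
\]
Each integral on the right is a block of $\int\mu(g)D_m(g)\otimes g^{\otimes n}dg$, so it has norm at most $1$. Therefore $\|T'(X)\|\le(2\ell+1)^4M\le C_0^\ell$.
\end{proof}

\subsection{Decorrelation under the Interchange Process}

\begin{lemma}\label{lem:tuple}
Let $b$ be a complex function on $m$-tuples $x$ of distinct nodes, with $\sum_{x\ni j}|b(x)|\le\beta$ for every node $j$. Let $f_1,\dots,f_m:\mathbb V\to[-1,1]$ have means $\bar f_i$, and put
\[
Y(\pi)=\sum_xb(x)\prod_if_i(\pi(x_i)),\qquad Y_0=\sum_xb(x)\prod_i\bar f_i,\qquad \varepsilon_s=e^{-\kappa s/2}+\frac1n .
\]
Then, for $0\le s\le\infty$ and a constant $C_m$ depending only on $m$,
\[
|\E Y(\pi_s)-Y_0|\le2m^2n\beta\varepsilon_s,\qquad \E|Y(\pi_s)-Y_0|^2\le C_mn^2\beta^2\varepsilon_s .
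\]
Here $\pi_\infty$ is uniform.
\end{lemma}
\begin{proof}
It suffices to treat finite $s$. For $0\le u\le s$ set $g_i=e^{-(s-u)K_c\Q}f_i$, so that $|g_i|\le1$. For a tuple $x$ write $y_i=\pi_u(x_i)$. The tagged particles move as separate random walks, except that two of them jump together when they exchange places. The single-particle terms of the generator cancel the derivatives $\partial_ug_i$, which leaves
\begin{equation}\label{eq:drift}
\frac d{du}\E\prod_ig_i(y_i)=-\sum_{i<k}\E\Big[K_ca_{y_iy_k}\big(g_i(y_i)-g_i(y_k)\big)\big(g_k(y_i)-g_k(y_k)\big)\prod_{l\ne i,k}g_l(y_l)\Big].
\end{equation}
For $m=2$ and $f_1=f_2$ the right side is nonpositive. Taking the indicator of two nodes $\{y,y'\}$ recovers Liggett's negative correlation inequality \cite[Chapter VIII]{Lig}: for $v\ne v'$,
\[
\mathbf P\big(\pi_u(v),\pi_u(v')\in\{y,y'\}\big)\le h(v)h(v'),\qquad h:=e^{-uK_c\Q}\mathbf 1_{\{y,y'\}}.
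\]
Since $\|h\|^2\le4/n+2e^{-2\kappa u}$ and $2h(v)h(v')\le h(v)^2+h(v')^2$, we get for $u\ge s/2$
\begin{equation}\label{eq:pair}
\sum_x|b(x)|\,\mathbf P\big(\pi_u(x_i)=y,\ \pi_u(x_k)=y'\big)\le\beta\|h\|^2\le4\beta\varepsilon_s .
\end{equation}

Let $\Phi(u)=\sum_xb(x)\E\prod_ig_i(\pi_u(x_i))$, so that $\Phi(s)=\E Y(\pi_s)$. For $u\ge s/2$, equations \eqref{eq:drift} and \eqref{eq:pair} give
\[
|\Phi'(u)|\le4\beta\varepsilon_s\sum_{i<k}\big(\langle g_i,K_c\Q g_i\rangle+\langle g_k,K_c\Q g_k\rangle\big).
\]
Now $\langle g_i,K_c\Q g_i\rangle=\frac12\partial_u\|g_i\|^2$ has integral at most $n/2$. Thus $|\Phi(s)-\Phi(s/2)|\le2m(m-1)n\beta\varepsilon_s$. At $u=s/2$, since $\pi_u$ is a bijection,
\[
|\Phi(s/2)-Y_0|\le\beta\sum_i\sum_y|g_i(y)-\bar f_i|\le m\beta ne^{-\kappa s/2}.
\]
This proves the first bound.

For the second, expand $|Y|^2$ and $|Y_0|^2$ over pairs $(x,x')$. Pairs that share a node have total weight at most $mn\beta^2$. Disjoint pairs form $2m$-tuples with weight at most $2n\beta^2$ at each node, and the first bound applies to them. Hence $\big|\E|Y|^2-|Y_0|^2\big|\le C_mn^2\beta^2\varepsilon_s$. Combine this with the first bound and $|Y_0|\le n\beta$.
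\end{proof}

\subsection{The Generator near a Product Vector}

For a unit product vector $\Omega\in\mathfrak h$, let $\mathfrak h_\ell$ be the span of the product vectors that differ from $\Omega$ in at most $\ell$ factors. A superoperator of degree at most $q$ maps $\mathfrak h_\ell$ into $\mathfrak h_{\ell+q}$. Counting excitations in this way is standard in mean-field theory; see \cite{Pickl}.

\begin{lemma}\label{lem:prod}
Let Assumption \ref{ass} hold. Put $Z(\pi)=\langle\Omega,\A^\pi\Omega\rangle$ and $\alpha=\avg_\pi Z(\pi)$, so that $|\alpha|\le nJ$. Then:
\begin{itemize}
\item[(a)] $\avg_\pi|Z(\pi)-\alpha|^2\le4nJ^2$.
\item[(b)] $\sum_\pi p_s(\pi)|Z(\pi\tau)-\alpha|\le CnJ(e^{-\kappa s/8}+n^{-1/4})$ for every permutation $\tau$.
\item[(c)] For unit vectors $\chi,\psi\in\mathfrak h_\ell$, both $|\langle\chi,(\A^\pi-Z(\pi))\psi\rangle|$ and $|\langle\chi,(\overline\A-\alpha)\psi\rangle|$ are at most $4J\sqrt{n\ell}$.
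\end{itemize}
\end{lemma}
\begin{proof}
(a) We have $|Z((jk)\pi)-Z(\pi)|\le2(J_j+J_k)$. On the complete graph with unit rates, the interchange process has gap $n$. Its Poincar\'e inequality bounds the variance by $\frac1{2n}\sum_{j<k}8(J_j^2+J_k^2)\le4nJ^2$.

(b) Replacing $\Omega$ by $\U_\tau\Omega$ leaves $\alpha$ unchanged, so we may take $\tau=\mathrm{id}$. Put $\varepsilon=e^{-\kappa s/4}+n^{-1/2}$ and $L=\varepsilon^{-1/2}$. Call a node heavy if $J_j>LJ$. The terms $\A_S$ whose support contains a heavy node have total norm at most $\sum_{j\text{ heavy}}J_j\le nJ/L$.

Let $Z_1$ be the contribution of the other terms to $Z$. Expand each of these terms in the basis $\mathcal E_w$ on $S$. The coefficients are bounded by $\|\A_S\|$. List each $S$ in increasing order, and group the terms by $|S|$ and by the word $w$. This writes $Z_1(\pi^{-1})$ as a sum of at most $C$ expressions $Y(\pi)$ as in Lemma \ref{lem:tuple}, with $m\le q$, $\beta=LJ$ and $f_i(y)=\langle\omega_y,\mathcal E_{w_i}\omega_y\rangle$. Since $\pi_s^{-1}$ has the same law as $\pi_s$, there is a number $z_1$ such that $\E|Z_1(\pi_{s'})-z_1|\le CnJL\varepsilon$ for both $s'=s$ and $s'=\infty$. Therefore
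\[
\E|Z(\pi_s)-\alpha|\le2nJ/L+CnJL\varepsilon\le CnJ\varepsilon^{1/2}.
\]

(c) Each $\A^\pi$ satisfies Assumption \ref{ass}, and the second bound is the average of the first. So it suffices to treat $\pi=\mathrm{id}$. Let $\Pi_j$ project factor $j$ onto $\omega_j$, and let $\Pi_S=\prod_{j\in S}\Pi_j$. The operator $B_S=\A_S-\langle\Omega,\A_S\Omega\rangle$ satisfies $\Pi_SB_S\Pi_S=0$. Hence
\[
|\langle\chi,B_S\psi\rangle|\le2\|\A_S\|\sum_{j\in S}\big(\|(1-\Pi_j)\chi\|+\|(1-\Pi_j)\psi\|\big).
\]
Sum over $S$ and apply the Cauchy--Schwarz inequality, using $\sum_jJ_j^2\le nJ^2$ and $\sum_j\|(1-\Pi_j)\psi\|^2\le\ell$, and likewise for $\chi$.
\end{proof}

\section{Proof of Theorem \ref{thm:red}}\label{app:red}

Here and below, put
\[
\R_s:=e^{sK_c\Delta}-\Ps=\sum_\pi\nu_s(\pi)\U_\pi .
\]
Then $\R_s'=\R_s$, and $\|\R_s\|\le e^{-\kappa s}$ by \eqref{eq:gap}. Variation of constants in \eqref{eq:net} gives, for $0\le h\le t$,
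\begin{equation}\label{eq:duh}
\Pp\rho(t)=\R_h\rho(t-h)+\int_0^h\R_s\A\rho(t-s)\,ds .
\end{equation}

We use a hierarchy of observables, as in mean-field theory \cite{Spohn}. Let $\mathbb O_\ell$ be the set of operators $O=\sum_{1\le|S|\le\ell}O_S$, with $O_S$ acting on $S$ and $\sum_{S\ni j}\|O_S\|\le1/n$ for each $j$. This set is convex and invariant under permutations and sign changes. Its elements have norm at most $1$. Define
\[
d_\ell(t)=\sup_{O\in\mathbb O_\ell}|\tr O(\rho(t)-\rb(t))|\le2,\qquad e_\ell(t)=\sup_{O\in\mathbb O_\ell}|\tr O\,\Pp\rho(t)| .
\]
The quantity in the theorem is $d_1(t)$.

Since $\A'(I)=0$, we can write $\A'(O)=\sum_S(\A_S'(O)-\A_S'(I)O)$. The summand for $S$ vanishes on operators that act trivially on $S$. Counting intersecting supports, with $\max_jJ_j\le J$, gives $\A'\mathbb O_\ell\subset C\ell J\,\mathbb O_{\ell+q}$. Moreover, $\frac d{dt}(\Ps\rho-\rb)=\Ps\A(\rho-\rb)$. Thus
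\begin{equation}\label{eq:hier}
d_\ell(t)\le e_\ell(t)+C\ell J\int_0^td_{\ell+q}(s)\,ds .
\end{equation}

We next bound $e_\ell$. Let $O\in\mathbb O_\ell$ and expand each $O_S$ in Pauli matrices. Lemma \ref{lem:tuple}, with $\beta=1/n$ and at times $h$ and $\infty$, bounds the expectation of $\R_hO$ in every product state. Lemma \ref{lem:lieb} then gives $\|\R_hO\|\le C_\ell(e^{-\kappa h/2}+1/n)$. On the other hand, $\R_hO$ has at most $(4n)^\ell$ nonzero Pauli coefficients, so
\[
\|\R_hO\|\le(4n)^{\ell/2}2^{-n/2}\|\R_hO\|_{\rm F}\le(4n)^{\ell/2}e^{-\kappa h}.
\]
Use the first estimate if $n\ge e^{\kappa h/(\ell+1)}$ and the second otherwise. In both cases $\|\R_hO\|\le C_\ell e^{-\kappa h/(\ell+1)}$. Now take $h=\kappa^{-1/2}$ in \eqref{eq:duh} and use $\R_s\mathbb O_\ell\subset2\mathbb O_\ell$. This gives
\begin{equation}\label{eq:el}
e_\ell(t)\le C_\ell e^{-\sqrt\kappa/(\ell+1)}+C\ell J\kappa^{-1/2},\qquad t\ge\kappa^{-1/2}.
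\end{equation}

Consider any sequence of networks and initial states that satisfy the hypotheses with the same $q,J$ and with $\kappa\to\infty$. Let $\hat d_\ell(t)=\limsup d_\ell(t)$. By \eqref{eq:hier}, \eqref{eq:el} and Fatou's lemma, $\hat d_\ell(t)\le C\ell J\int_0^t\hat d_{\ell+q}$ for $t>0$. Suppose all $\hat d_\ell$ vanish on $(0,t_0]$, which is vacuously true for $t_0=0$. Iterating $m$ times gives, for $t>t_0$,
\[
\hat d_\ell(t)\le\frac{2\,(CJ(t-t_0))^m}{m!}\prod_{i=0}^{m-1}(\ell+iq).
\]
The right side tends to zero as $m\to\infty$ if $CqJ(t-t_0)<1$. By induction in steps of fixed length, all $\hat d_\ell$ vanish on $(0,\infty)$. Then \eqref{eq:hier}, \eqref{eq:el} and dominated convergence show that $\sup_{[T_1,T_2]}d_1\to0$. As the sequence was arbitrary, $\kappa^\ast$ exists. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The left side of \eqref{eq:sym} is at most $2$. We may therefore assume $\kappa\ge C_1nJ$, where $C_1$ is a large constant depending only on $q$.

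\subsection{The Memory Equation}
Let $\Sigma_m(t)=\{s\in[0,\infty)^m:\sum_is_i=t\}$ carry the measure $ds_1\cdots ds_{m-1}$, of total mass $t^{m-1}/(m-1)!$. Define
\begin{equation}\label{eq:W}
\W(t):=e^{t(K_c\Delta+\Pp\A\Pp)}\Pp=\sum_{m\ge1}\int_{\Sigma_m(t)}\R_{s_1}\A\R_{s_2}\cdots\A\R_{s_m}.
\end{equation}
Projecting \eqref{eq:net} by $\Pp$ and solving gives
\begin{equation}\label{eq:perp}
\Pp\rho(t)=\W(t)\rho(0)+\int_0^t\W(s)\A\Ps\rho(t-s)\,ds .
\end{equation}
Substituting into $\frac d{dt}\Ps\rho=\overline\A\Ps\rho+\Ps\A\Pp\rho$ yields
\begin{equation}\label{eq:NZ}
\Ps\rho(t)-\rb(t)=\int_0^te^{(t-u)\overline\A}\Big[\Ps\A\W(u)\rho(0)+\int_0^u\Ps\A\W(s)\A\Ps\rho(u-s)\,ds\Big]du .
\end{equation}
We shall prove
\begin{align}
\|\Ps\A\W(t)\A\Ps\|_{1\to1}&\le CnJ^2e^{-\kappa t/2},\label{eq:kernel}\\
\int_0^\infty\|\Ps\A\W(t)\|_{1\to1}\,dt&\le CnJ/\kappa .\label{eq:layer}
\end{align}

The maps $\R_s$ do not have low degree, so we first absorb them into $\Ps$. Put $\Gamma_sT=\sum_\pi\nu_s(\pi)T^\pi$. This operation does not increase the degree, and $\|\Gamma_sT\|_2\le e^{-\kappa s}\|T\|_2$ by \eqref{eq:gap}. Since $\Ps\U_\pi=\Ps$, we have $\Ps T\R_s=\Ps\Gamma_sT$. Define $T_0=\mathrm{id}$ and $T_m=\Gamma_{s_m}(T_{m-1}\A)$. Explicitly,
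\begin{equation}\label{eq:Tm}
T_m=\sum_{\pi_1,\dots,\pi_m}\prod_{i=1}^m\nu_{s_i}(\pi_i)\;\A^{\pi_1\cdots\pi_m}\A^{\pi_2\cdots\pi_m}\cdots\A^{\pi_m},
\end{equation}
where the $\pi_i$ are summation variables. Then $T_m$ has degree at most $qm$, and
\begin{equation}\label{eq:T}
\Ps\A\W(t)=\Ps T(t),\qquad T(t):=\sum_{m\ge1}\int_{\Sigma_m(t)}T_m .
\end{equation}

\subsection{The Memory Kernel}
We have $\Ps T_m\A\Ps=\Ps\overline{T_m\A}$, and $\overline{T_m\A}$ has degree at most $q(m+1)$. Fix a unit product vector $\Omega$, with $Z$ and $\alpha$ as in Lemma \ref{lem:prod}. Consider the Hilbert space of $\mathfrak h$-valued functions of a uniform permutation $\tau$. On it define
\[
(\hat AF)(\tau)=\A^\tau F(\tau),\qquad(\hat R_sF)(\tau)=\sum_\pi\nu_s(\pi)F(\pi^{-1}\tau).
\]
Then $\|\hat A\|\le nJ$ and $\|\hat R_s\|\le e^{-\kappa s}$. Viewing $\Omega$ as a constant function, \eqref{eq:Tm} gives
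\[
\langle\Omega,\overline{T_m\A}\,\Omega\rangle=\langle\Omega,\hat A\hat R_{s_1}\hat A\cdots\hat R_{s_m}\hat A\Omega\rangle .
\]
Each $\hat R_s$ is self-adjoint and annihilates constants. So the first and the last $\hat A$ may be replaced by $\hat A-\alpha$. Since $\A^\tau\Omega\in\mathfrak h_q$, Lemma \ref{lem:prod}(a),(c) gives
\[
\|(\hat A-\alpha)\Omega\|^2\le2\avg_\tau|Z(\tau)-\alpha|^2+2\avg_\tau\|(\A^\tau-Z(\tau))\Omega\|^2\le CnJ^2 .
\]
The same bound holds for $(\hat A-\alpha)^\dagger\Omega$. Hence, for $s\in\Sigma_m(t)$,
\[
\|\overline{T_m\A}\|_{\rm prod}\le CnJ^2(nJ)^{m-1}e^{-\kappa t}.
\]
By Lemma \ref{lem:transfer},
\[
\|\Ps\A\W(t)\A\Ps\|_{1\to1}\le CnJ^2e^{-\kappa t}\sum_{m\ge1}C_0^{q(m+1)}\frac{(nJt)^{m-1}}{(m-1)!}\le CnJ^2e^{-(\kappa-C_0^qnJ)t}.
\]
This proves \eqref{eq:kernel} when $C_1\ge2C_0^q$.

\subsection{The Initial Layer}
Write $e^{-t\overline\A}T(t)=\sum_{r\ge1}G_r(t)$, where
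\begin{equation}\label{eq:G}
G_r(t)=\sum_{m=1}^r\frac{(-t)^{r-m}}{(r-m)!}\int_{\Sigma_m(t)}\overline\A^{\,r-m}T_m
\end{equation}
has degree at most $qr$. The map $e^{t\overline\A}$ commutes with $\Ps$ and contracts the trace norm. So \eqref{eq:T} and Lemma \ref{lem:transfer} give
\[
\|\Ps\A\W(t)\|_{1\to1}\le\sum_{r\ge1}C_0^{qr}\|G_r(t)\|_{\rm prod}.
\]
For $C_1$ large, \eqref{eq:layer} will follow by summing a geometric series from
\begin{equation}\label{eq:Gr}
\int_0^\infty\|G_r(t)\|_{\rm prod}\,dt\le(CnJ/\kappa)^r .
\end{equation}

\emph{Centering.} We claim that $G_r$ is unchanged when $\A$ is replaced by $\A-\alpha$, for any scalar $\alpha$. Let $\mathcal GT=K_c\sum_{j<k}a_{jk}(T^{(jk)}-T)$, so that $\Gamma_s=e^{s\mathcal G}\Gamma_0$ and $\Gamma_0T=T-\overline T$. The series in \eqref{eq:T} solves
\[
\dot T=\mathcal GT+\Gamma_0(T\A),\qquad T(0)=\Gamma_0\A,
\]
and satisfies $\Gamma_0T(t)=T(t)$. Since $\Gamma_0(\mathrm{id})=0$, the replacement multiplies $T(t)$ by $e^{-\alpha t}$. It therefore leaves $e^{-t\overline\A}T(t)$ unchanged. Applying this to $z\A$ and $z\alpha$ and comparing coefficients of $z^r$ proves the claim.

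Fix $r$ and $\Omega$, and take $\alpha$ from Lemma \ref{lem:prod}. By the claim, we may compute $\langle\Omega,G_r\Omega\rangle$ from \eqref{eq:G} with
\[
B:=(\overline\A-\alpha)^{r-m}T_m^\circ
\]
in place of $\overline\A^{\,r-m}T_m$, where $T_m^\circ$ is \eqref{eq:Tm} for $\A-\alpha$. Put $\ell=\min\{qr,n\}$ and $\delta=\ell/n\in[1/n,1]$. We estimate $\langle\Omega,B\Omega\rangle$ in two ways, for $s\in\Sigma_m(t)$.

\emph{First estimate.} Expand $T_m^\circ$ as in \eqref{eq:Tm}. Each term of $B$ is a product of $r$ factors of degree at most $q$. All partial products send $\Omega$ into $\mathfrak h_\ell$, so every factor may be compressed to $\mathfrak h_\ell$. By Lemma \ref{lem:prod}(c), the compression of $\overline\A-\alpha$ has norm at most $4nJ\sqrt\delta$, and that of $\A^\pi-\alpha$ has norm at most $|Z(\pi)-\alpha|+4nJ\sqrt\delta$. Since $|\nu_s|\le p_s+1/n!$, parts (a) and (b) give, uniformly in $\tau$,
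\[
\sum_\pi|\nu_s(\pi)|\big(|Z(\pi\tau)-\alpha|+4nJ\sqrt\delta\big)\le CnJ(e^{-\kappa s/8}+\delta^{1/4}).
\]
Summing over $\pi_1$, then over $\pi_2$, and so on, we obtain
\begin{equation}\label{eq:B1}
|\langle\Omega,B\Omega\rangle|\le(CnJ)^r\delta^{(r-m)/2}\prod_{i=1}^m(e^{-\kappa s_i/8}+\delta^{1/4}).
\end{equation}

\emph{Second estimate.} The recursion for $T_m^\circ$ gives $\|B\|_2\le(2nJ)^re^{-\kappa t}$. Since $B$ has degree at most $\ell\le qr$, \eqref{eq:count} yields
\begin{equation}\label{eq:B2}
|\langle\Omega,B\Omega\rangle|\le(CnJ)^r\delta^{-qr/2}e^{-\kappa t}.
\end{equation}

\emph{Interpolation.} Let $\theta=1/(2+\ln(1/\delta))$. Then $\theta\le1/2$, $\delta^{-\theta}\le e$ and $\delta^{1/8}/\theta\le4$. Multiply \eqref{eq:B1} to the power $1-\theta$ by \eqref{eq:B2} to the power $\theta$:
\[
|\langle\Omega,B\Omega\rangle|\le(CnJ)^r\delta^{(r-m)/4}e^{-\theta\kappa t}\prod_{i=1}^m(e^{-\kappa s_i/16}+\delta^{1/8}).
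\]
The right side does not depend on $\Omega$. For every integer $k\ge0$,
\[
\frac{\delta^{k/4}t^k}{k!}\le\Big(\frac{2\delta^{1/4}}{\theta\kappa}\Big)^ke^{\theta\kappa t/2}\le\Big(\frac8\kappa\Big)^ke^{\theta\kappa t/2},
\qquad\text{and}\qquad
\int_0^\infty(e^{-\kappa s/16}+\delta^{1/8})e^{-\theta\kappa s/2}ds\le\frac{24}\kappa .
\]
Insert these bounds in \eqref{eq:G}, with $k=r-m$. Integrating over $t$ makes the variables $s_i$ independent, and
\[
\int_0^\infty\|G_r(t)\|_{\rm prod}\,dt\le(CnJ)^r\sum_{m=1}^r(8/\kappa)^{r-m}(24/\kappa)^m .
\]
This proves \eqref{eq:Gr}, and hence \eqref{eq:layer}.

\subsection{Completion of the Proof}
In \eqref{eq:NZ}, the first term contributes at most $CnJ/\kappa$ in trace norm, by \eqref{eq:layer}. The inner integral has trace norm at most $CnJ^2/\kappa$, by \eqref{eq:kernel}. This proves \eqref{eq:sym}.

The inner integral is also Hermitian, traceless and permutation invariant. Under the hypothesis on $t_{\rm r}$, the factor $t$ may therefore be replaced by $\int_0^\infty2^{-\lfloor u/t_{\rm r}\rfloor}du=2t_{\rm r}$.

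Finally, for every $\kappa>0$, equation \eqref{eq:duh} with $h=t$ and $\|\rho\|_{\rm F}\le1$ gives
\[
\|\Pp\rho(t)\|_{\rm F}\le e^{-\kappa t}\|\Pp\rho(0)\|_{\rm F}+nJ/\kappa ,
\]
as in \cite[Theorem 4]{Wen}. Adding \eqref{eq:sym} and using $\|\cdot\|_{\rm F}\le\|\cdot\|_1$ proves \eqref{eq:frob}. \qed

\section{Proof of Theorem \ref{thm:opt}}\label{app:opt}

The upper bound follows from \eqref{eq:frob}, because $\|\Pp\rho(0)\|_{\rm F}\le1$ and $1+Jt\le2JT_2$ for $t\le T_2$. For the lower bound, let $f$ be a real unit vector with $\Q f=\lambda f$. Its entries sum to zero.

\emph{The first term of $K_0$.} Take $\A=0$. Let $|\mathbf 0\rangle=|0\cdots0\rangle$ and $|f\rangle=\sum_jf_j\sigma_x^{(j)}|\mathbf 0\rangle$, and start from the pure state $(|\mathbf 0\rangle+|f\rangle)/\sqrt2$. Then $\langle\mathbf 0|\rho(t)|f\rangle=\frac12e^{-\kappa t}$, while $\langle\mathbf 0|\rb(t)|f\rangle=0$. Hence
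\[
K_{\rm opt}\ge\frac{\ln(1/(2\eta))}{\lambda T_1}\ge\frac{\ln(1/\eta)}{9\lambda T_1}.
\]

\emph{The second term of $K_0$.} Take $H=\frac12\sum_jh_j\sigma_z^{(j)}$ with $h=\sqrt nJf$, and no dissipation. Assumption \ref{ass} holds with $J_j=|h_j|$, and $\overline\A=0$. Start from $\psi=|+\rangle^{\otimes n}$, so that $\rb(t)=|\psi\rangle\langle\psi|$.

The solution of \eqref{eq:net} is the average of the pure states obtained by performing the exchanges of the interchange process and evolving with $H$ between them. Let $v_u\in\mathbb R^n$ have entries $v_u(x)=h(\pi_u(x))$, and let $\Theta=\int_0^tv_u\,du$. The qubit that starts at $x$ is rotated by the angle $\Theta_x$. Therefore
\[
\|\rho(t)-\rb(t)\|_{\rm F}\ge1-\langle\psi|\rho(t)|\psi\rangle=\E\Big[1-\prod_x\cos^2(\Theta_x/2)\Big]\ge\E[X-X^2],\qquad X:=\|\Theta\|^2/4 .
\]
The last inequality holds pointwise. It is trivial when $X>1$, and for $X\le1$ it follows from $\cos^2y\le e^{-y^2}$ on $[-1,1]$.

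The law of $X$ is unchanged if the interchange process starts from a uniform permutation. The process is then stationary and reversible. Since $\Q h=\lambda h$, for $u<u'$ we have
\[
\E[v_{u'}\mid\pi_r,\ r\le u]=e^{-\kappa(u'-u)}v_u,\qquad\E[v_u\mid\pi_r,\ r\ge u']=e^{-\kappa(u'-u)}v_{u'} .
\]
Also $\|v_u\|^2=nJ^2$. Put $\varepsilon=nJ^2t/\kappa$. If $\kappa t\ge2$, then
\[
\E\|\Theta\|^2=2nJ^2\Big(\frac t\kappa-\frac{1-e^{-\kappa t}}{\kappa^2}\Big)\ge\varepsilon .
\]
The fourth moment $\E\|\Theta\|^4$ is an integral of expectations of products of two inner products, involving four vectors $v_u$. Order the four times as $u_1<u_2<u_3<u_4$. The two conditional expectations above remove the latest and the earliest vector. Whatever the pairing, they bound the integrand by $(nJ^2)^2e^{-\kappa(u_2-u_1)-\kappa(u_4-u_3)}$. Thus
\[
\E\|\Theta\|^4\le24\,(nJ^2)^2\frac{t^2}{2\kappa^2}=12\varepsilon^2 .
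\]
If $\kappa t\ge2$ and $\varepsilon\le1/8$, it follows that $\|\rho(t)-\rb(t)\|_{\rm F}\ge\varepsilon/4-\varepsilon^2\ge\varepsilon/8$.

Choose $t=T_2$ and $\kappa=nJ^2T_2/(9\eta)$. Then $\varepsilon=9\eta\le1/8$ and $\kappa t\ge n/(9\eta)\ge2$. The error at $T_2$ is at least $9\eta/8>\eta$. Hence $K_{\rm opt}\ge nJ^2T_2/(9\eta\lambda)$. \qed

\section{Proof of Theorem \ref{thm:trace}}\label{app:trace}

\emph{The upper bound.} The left side of \eqref{eq:trace} is at most $2$, so we may assume $\kappa\ge C_2nJ\ln n$ with $C_2$ large. In view of \eqref{eq:sym}, it remains to estimate \eqref{eq:perp}. By \eqref{eq:W}, $\|\W(t)\|\le e^{-(\kappa-nJ)t}\le e^{-\kappa t/2}$. Therefore
\[
\|\W(t)\rho(0)\|_1\le2^{n/2}e^{-\kappa t/2}\|\Pp\rho(0)\|_{\rm F}.
\]

The symmetry of $\nu_s$ gives $\R_sT\Ps=(\Gamma_sT)\Ps$. Hence
\[
\W(t)\A\Ps=\sum_{m\ge1}\int_{\Sigma_m(t)}\tilde T_m\Ps,\qquad\tilde T_0=\mathrm{id},\quad\tilde T_m=\Gamma_{s_m}(\A\tilde T_{m-1}).
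\]
Since $\sum_\pi|\nu_s(\pi)|\le2$, we have $\|\tilde T_m\|_{1\to1}\le(CnJ)^m$. By \eqref{eq:count} we also have $\|\tilde T_m\|_{1\to1}\le(15en)^{qm/2}(nJ)^me^{-\kappa t}$. The geometric mean of these bounds, with weight $\theta=1/\ln(15en)$ on the second, is at most $(CnJ)^me^{-\theta\kappa t}$. Consequently
\[
\int_0^\infty\|\W(t)\A\Ps\|_{1\to1}\,dt\le\sum_{m\ge1}\Big(\frac{CnJ}{\theta\kappa}\Big)^m\le\frac{CnJ\ln n}\kappa ,
\]
which proves \eqref{eq:trace}.

\emph{The logarithm.} There are $3$-regular graphs with unit weights, of arbitrarily large even order $n$, with $\lambda\ge\lambda_0$ for an absolute constant $\lambda_0>0$ \cite{HLW}. Partition the nodes into a set $\mathbb M$ of $n/2$ pairs. Take
\[
\A=\sum_{\{j,k\}\in\mathbb M}\mathcal D(\sigma_x^{(j)}\sigma_x^{(k)}),\qquad\rho(0)=|\mathbf 0\rangle\langle\mathbf 0| ,
\]
so that $q=2$ and $J=2$. Both evolutions are Markov chains on bit strings, in which pairs of bits are flipped at total rate $n/2$.

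Let $d=\lfloor\frac14\log_3n\rfloor$ and $t=d/(12K_c)$. For $K_c\ge n\ln n$ we have $nt\le1/12$. Let $\mathbb B$ be the set of strings with exactly two ones, lying within distance $d$ of $j$ and of $k$ respectively, for some $\{j,k\}\in\mathbb M$. A ball of radius $d$ has at most $2n^{1/4}$ nodes, so $|\mathbb B|\le2n^{3/2}$.

Along \eqref{eq:net}, exactly one flip occurs in $[0,t]$ with probability $(nt/2)e^{-nt/2}\ge nt/4$. Each of the two ones then makes at most $3K_ct=d/4$ moves in expectation. By Markov's inequality, both make at most $d$ moves with probability at least $1/2$. So $\rho(t)$ gives $\mathbb B$ probability at least $nt/8$.

The state $\rb(t)$ is permutation invariant, and it gives the nonzero strings probability at most $nt/2$. It therefore gives $\mathbb B$ probability at most $(nt/2)|\mathbb B|/\binom n2$, which is below $nt/16$ for large $n$. Hence
\[
\|\rho(t)-\rb(t)\|_1\ge\frac{nt}{16}\ge\frac{\lambda_0\,nd}{192\,K_c\lambda},
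\]
as required. \qed

\end{document}
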